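# On the Equivalence of Linear Discriminant Analysis and Least Squares with Fewer Labels than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) of $c$ classes reduces to least squares (LS) for all data exactly when the targets have centered rank $c-1$. A coarse or noisy label with $r<c$ values never meets this condition. We determine what replaces it for Gaussian classes with a common unknown covariance, when the label depends on the data only through the class.

Every label matrix and class prior has an integer order $m$. A higher-order LS problem returns the LDA subspace for all means and covariances if and only if its order is at least $m$. For a fixed matrix and prior, the minimax loss in the Fisher criterion from $n\ge d$ samples in large dimension $d$ is of order $(d/n)^{1/m}$.

Our main result is that the typical order is governed by the ratio $c/r$. For almost every label matrix, its maximum over priors is exactly $2\lceil c/r\rceil$, and no matrix has a smaller maximum when priors may vanish. For fixed $c$ and almost every matrix, a polynomial-time algorithm therefore succeeds with $\tilde O(d^{\lceil c/r\rceil})$ samples, and at the worst prior no statistical query algorithm improves this exponent. For uniformly random label matrices and a growing number of equiprobable classes, the subspace can be learned for all means and covariances in time polynomial in $c$ and $d$ if $r=\Omega(c)$. Otherwise no statistical query algorithm does so.

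## Introduction

LDA reduces the dimension of labeled data by finding the subspace in which the class means are most spread out relative to the scatter of the data. This subspace can be computed by regressing class-dependent targets on the data (Hastie, Tibshirani, and Buja 1994) (Ye 2007). Lee and Kim (2015) identified the targets for which this always works: each class must receive a codeword, and the $c$ codewords must be affinely independent. With one dimension fewer, which they call type 3, the equivalence fails.

Often the targets cannot be chosen. The recorded label may be a superclass, or the answer of an unreliable annotator who has $r<c$ options. The codeword of a class is then its distribution of labels, and the codewords are necessarily dependent. The rank condition says that ordinary LS can fail. It does not say whether the LDA subspace can still be computed, or at what cost. Work on coarse labels such as Fotakis et al. (2021) assumes that the coarsening preserves information about the class distribution, which excludes this case.

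The opposite extreme, with no labels, is better understood. A mixture of $c$ Gaussians with unknown common variance requires $2c$ moments in one dimension (Lindsay 1989) (Wu and Yang 2020). In high dimension, Bui (2026) obtained sharp minimax rates for such mixtures, and Do and Dao (2026) recover the span of the means from cumulants of order up to $2c$. The obstruction is Gauss–Hermite quadrature, which Diakonikolas, Kane, and Stewart (2017) turned into a statistical query (SQ) lower bound. Diakonikolas et al. (2025) treat equal weights. In related models, a signal that first appears at Hermite degree $m\ge 2$ costs about $d^{m/2}$ samples to find efficiently (Dudeja and Hsu 2024) (Damian, Lee, and Bruna 2025). These results do not say how that degree depends on the labels.

In this paper, we answer this question for Gaussian classes with a common unknown covariance.

- We define the order of a label matrix and a prior. It gives a necessary and sufficient condition for the equivalence of LDA and a higher-order LS problem (Theorem 1). Order one is the condition of Lee and Kim.
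- For almost every matrix with $2\le r<c$, the largest order over priors is exactly $2\lceil c/r\rceil$ (Theorem 2). Affine independence is the absence of a Radon partition of the codewords, and the obstructions at higher orders include their Tverberg partitions.
- For random matrices, the dependence on $c/r$ persists with constants polynomial in the number of classes (Theorems 3 and 4).
- The order determines the minimax rate and the exponent of $d$ in the sample size of a spectral algorithm, which an SQ lower bound matches (Theorems 5–7). This part adapts known techniques, which are credited where they are used.

For example, for a typical label matrix and its worst prior, the loss of one label value raises the sample size from $d$ to $d^2$. The exponent then stays at two until fewer than $c/2$ values remain.

## Background

### Notation

The class $K\in\{1,\dots,c\}$ has prior $\pi$. We allow zero entries in $\pi$, but at least two must be positive. Given $K=k$, the data point is $x\sim N(\mu_k,S_W)$ in $\mathbb R^d$, where $S_W\succ0$. The label $y\in\{e_1,\dots,e_r\}$ is independent of $x$ given $K$.

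The *code* is the column-stochastic matrix $Z=[z_1,\dots,z_c]$ with $z_k=E[y\mid K=k]$. In the notation of Lee and Kim, the dependent variable matrix has conditional mean $ZL$. Any real matrix with $r-1$ rows takes this form after an affine change of coordinates that places its columns in a simplex. Our estimators see independent copies of $(x,y)$ and know none of $Z,\pi,\mu_k,S_W$.

Table 1: Notation.

| Symbol | Description |
|---|---|
| $c,\ r$ | Numbers of classes and of label values |
| $d,\ p$ | Original and projected dimensions |
| $\mu$ | Total mean; we set $\mu_k=\mu$ when $\pi_k=0$ |
| $\gamma(f)$ | Mean of $f$ under $N(0,1)$ |
| $H_j$ | Monic Hermite polynomial, $\gamma(H_iH_j)=j!\,\delta_{ij}$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Euclidean or operator norm, and Frobenius norm |
| $C_h$ | A constant depending only on $h$, which may change between lines |

### Linear Discriminant Analysis

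Let $S_B=\sum_k\pi_k(\mu_k-\mu)(\mu_k-\mu)^T$, $S_T=S_W+S_B$, and $r_B=\operatorname{rank}(S_B)$. The LDA subspace is $\operatorname{ran}(S_T^{-1}S_B)$. Throughout, $p$ is a given integer with $r_B\le p<\min(c,d)$. For $W\in\mathbb R^{d\times p}$ of full column rank, the loss in the Fisher criterion is

$$\Delta(W)=\operatorname{tr}(S_T^{-1}S_B)-\operatorname{tr}\big((W^TS_TW)^{-1}W^TS_BW\big).$$

It lies in $[0,p]$ and vanishes exactly when $\operatorname{ran}(W)$ contains the LDA subspace.

A model has *radius* $R\ge1$ if $(\mu_k-\mu)^TS_T^{-1}(\mu_k-\mu)\le R^2$ for all $k$. One can always take $R^{-2}$ to be the smallest positive prior.

### Least Squares

The population LS solution is $S_T^{-1}\operatorname{Cov}(x,y)$. The condition of Lee and Kim is $\operatorname{rank}[Z^T\ \mathbf 1]=c$. Since $\mathbf 1^TZ=\mathbf 1^T$, it becomes $\operatorname{rank}(Z)=c$, which requires $r\ge c$.

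### Known Results

We use the following results.

*Gauss–Hermite rule.* There is a distribution with $\ell$ nodes $\theta_a$ and positive weights $\omega_a$ that agrees with $\gamma$ on polynomials of degree at most $2\ell-1$.

*Tverberg (1966).* Any $(\ell-1)r+1$ or more points in $\mathbb R^{r-1}$ can be partitioned into $\ell$ sets whose convex hulls share a point.

*Hypercontractivity (Janson 1997).* A polynomial $f$ of degree at most $h$ in Gaussian variables satisfies $\|f\|_{L^q}\le q^{h/2}\|f\|_{L^2}$ for $q\ge2$.

*Tropp (2016, Theorem I).* Let $X=\sum_iX_i$ be a sum of independent centered $d_1\times d_2$ matrices, and let $\Lambda_0=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then

$$E\|X\|^2\le 2\Lambda_0\max\{\|EXX^T\|,\|EX^TX\|\}+2\Lambda_0^2\,E\max_i\|X_i\|^2.\tag{1}$$

## Theoretical Analysis

### Order of a Code

A *score* for $\pi$ is a vector $t\in\mathbb R^c$ with $Et_K=0$ and $Et_K^2=1$. It describes the positions of the class means along one direction. Define

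$$G_j=E[z_KH_j(t_K)],\qquad \eta_h(\pi,t)=\max_{1\le j\le h}\|G_j\|_1 .$$

The score is *hidden to degree $h$* if $\eta_h(\pi,t)=0$. Equivalently,

$$E[z_Kf(t_K)]=\gamma(f)\,Ez_K\quad\text{for every polynomial } f \text{ of degree at most } h.\tag{2}$$

Every score is hidden to degree zero. The *order* $m(Z,\pi)$ is the least $h$ such that no score is hidden to degree $h$.

**Proposition 1.** *A score hidden to degree $2\ell$ takes more than $\ell$ values on the support of $\pi$. Hence $m\le2c$. Moreover, $m=1$ if and only if the $z_k$ with $\pi_k>0$ are linearly independent.*

*Proof.* Suppose that the values are $\theta_1,\dots,\theta_q$ with $q\le\ell$. Then $f(s)=\prod_a(s-\theta_a)^2$ makes the left side of (2) zero and the right side nonzero.

For the last claim, $G_1=\sum_k\pi_kt_kz_k$. Any solution of $G_1=0$ has $Et_K=\mathbf 1^TG_1=0$. If it is nonzero on the support of $\pi$, it can therefore be scaled to a score. □

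### Solution Subspace Equivalence of LDA and Higher-Order LS

Higher moments of $x$ involve the unknown $S_W$. We remove it by taking a complex combination of independent samples, a variant of Good's (1975) formula for cumulants. Let $\alpha=(-1+\sqrt{-5})/4$ and $(a_0,\dots,a_4)=(1,\alpha,\alpha,\bar\alpha,\bar\alpha)$. The power sums $\sigma_j=\sum_la_l^j$ satisfy

$$\sigma_1=\sigma_2=0,\qquad |\sigma_j-1|\le4(3/8)^{3/2}<0.92\quad(j\ge3).\tag{3}$$

From five independent samples, with $y$ the label of $x_0$, form

$$\xi=\sum_{l=0}^4a_lx_l,\qquad b=y\otimes(1,\xi,\xi^{\otimes2},\dots,\xi^{\otimes(h-1)}),\qquad T=E[\xi b^T].$$

The vector $b$ has $D=r\sum_{j<h}d^j$ entries. *LS of order $h$* is the problem $\min_WE\|W^T\bar\xi-b\|^2$. Since $E\xi\bar\xi^T=\frac52S_T$, its solution is $W_h=\frac25S_T^{-1}T$. For $h=1$ this is ordinary LS, up to the factor $2/5$.

**Lemma 1.** *The matrix $T$ is real, and $\operatorname{ran}(T)\subseteq\operatorname{ran}(S_B)$. If $u^TS_Bu=1$ and $t_k=u^T(\mu_k-\mu)$, then*

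$$\min\{1,\eta_h(\pi,t)\}\le C_h\max_{1\le j\le h}\big\|E[y(u^T\xi)^j]\big\|_1 .$$

*Proof.* Exchanging $(x_1,x_2)$ with $(x_3,x_4)$ conjugates $\xi$, so $T$ is real.

Write $\xi=\zeta+g$, where $\zeta=\sum_la_l(\mu_{K_l}-\mu)$. The vector $g$ is a centered complex Gaussian, independent of the classes and of $y$, and $Egg^T=\sigma_2S_W=0$. By Wick's formula, $Eg^{\otimes j}=0$ for all $j\ge1$. Thus $\xi$ can be replaced by $\zeta$ in the definition of $T$, which proves the inclusion.

Let $F_j=E[y(u^T\xi)^j]$ and $\psi(s)=E[z_Ke^{st_K}]$, and let $\kappa_j$ be the cumulants of $t_K$. The same replacement gives the identity of formal power series

$$\sum_{j\ge0}F_j\frac{s^j}{j!}=\psi(s)\exp\Big(-\frac{s^2}2+\sum_{j\ge3}(\sigma_j-1)\kappa_j\frac{s^j}{j!}\Big).\tag{4}$$

Put $\phi=\max_{1\le j\le h}\|F_j\|_1$. We may assume $\phi\le1$. The coordinates of (4) sum to $\exp(\sum_{j\ge3}\sigma_j\kappa_js^j/j!)$. Taking the logarithm and using (3) gives $|\kappa_j|\le C_h\phi$ for $3\le j\le h$.

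Since $\psi(s)e^{-s^2/2}=\sum_jG_js^j/j!$, equation (4) gives

$$\sum_{j\ge0}G_j\frac{s^j}{j!}=\Big(\sum_{j\ge0}F_j\frac{s^j}{j!}\Big)\exp\Big(\sum_{j\ge3}(1-\sigma_j)\kappa_j\frac{s^j}{j!}\Big).$$

As $\|F_0\|_1=1$, it follows that $\|G_j\|_1\le C_h\phi$ for $1\le j\le h$. □

A hidden score produces a model whose discriminant direction is invisible to low moments. For a score $t$, a unit vector $u$, and $0<\tau^2\le1/2$, let $P_u$ be the model

$$\mu_k=\tau t_ku,\qquad S_W=I-\tau^2uu^T .$$

It has $S_T=I$ and $S_B=\tau^2uu^T$. Let $P_0$ be the model with $\tau=0$, and let $L_u=dP_u/dP_0$ be the likelihood ratio of $(x,y)$. This is a labeled version of the construction of Diakonikolas, Kane, and Stewart (2017).

**Lemma 2.** *Let $t$ be hidden to degree $h-1$, with $\|t\|_\infty\le B$. Then $E[y\otimes x^{\otimes j}]$ is the same under $P_u$ and $P_0$ for $j<h$. For all unit $u,v$,*

$$\big|E_0[(L_u-1)(L_v-1)]\big|\le4e^{B^2/2}\,\tau^{2h}|u^Tv|^h.\tag{5}$$

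*Proof.* Mehler's formula gives

$$L_u-1=\sum_{j\ge1}\frac{\tau^j}{j!}\,E[H_j(t_K)\mid y]\,H_j(u^Tx).$$

The terms with $j<h$ vanish, which proves the first claim.

By orthogonality, the expectation in (5) equals $\sum_{j\ge h}\lambda_j\tau^{2j}(u^Tv)^j$, where $\lambda_j=E\big(E[H_j(t_K)\mid y]\big)^2/j!$. Cramér's inequality $H_j(s)^2\le2\,j!\,e^{s^2/2}$ gives $\lambda_j\le2e^{B^2/2}$. Summing the geometric series proves (5). □

**Theorem 1.** *Fix $Z$ and $\pi$. The equality $\operatorname{ran}(W_h)=\operatorname{ran}(S_T^{-1}S_B)$ holds for all dimensions, means, and covariances if and only if $h\ge m(Z,\pi)$. If $h<m$ and $d\ge2$, no function of the moments $E[y\otimes x^{\otimes j}]$, $j\le h$, returns the LDA subspace for all models.*

*Proof.* Suppose that $\operatorname{ran}(T)\ne\operatorname{ran}(S_B)$. By the inclusion in Lemma 1, there is a $u$ with $T^Tu=0$ and $u^TS_Bu=1$. Each $E[y(u^T\xi)^j]$ with $1\le j\le h$ is a contraction of $T^Tu$, so it vanishes. Lemma 1 then gives a score hidden to degree $h$, and hence $h<m$.

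Conversely, let $h<m$ and take a score hidden to degree $m-1$. The LDA subspace of $P_u$ is spanned by $u$. By Lemma 2, its moments up to degree $h$ are those of $P_0$, whatever $u$ is. The matrix $T$ is a function of these moments and vanishes under $P_0$, so $W_h=0$. □

### Order and the Number of Label Values

Below, "almost every" refers to Lebesgue measure on the first $r-1$ rows of $Z$.

**Theorem 2.** *Let $2\le r<c$ and $\ell=\lceil c/r\rceil$.*

*(a) Every code has a prior, possibly with zero entries, for which $m(Z,\pi)\ge2\ell$.*

*(b) Almost every code satisfies $\max_\pi m(Z,\pi)=2\ell$, and the maximum is attained by a strictly positive prior.*

*(c) For each fixed prior, almost every code satisfies $m(Z,\pi)\le\lfloor c/r\rfloor+1$.*

*Proof.* (a) The codewords lie in an affine space of dimension $r-1$, and $c\ge(\ell-1)r+1$. Tverberg's theorem gives a partition $I_1,\dots,I_\ell$ and convex weights $w_k$ on each part such that $\sum_{k\in I_a}w_kz_k$ is a point $z_*$ independent of $a$. Using the $\ell$-node Gauss–Hermite rule, set

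$$\pi_k=\omega_aw_k,\qquad t_k=\theta_a\qquad(k\in I_a).\tag{6}$$

Then $G_j=z_*\sum_a\omega_aH_j(\theta_a)=0$ for $1\le j\le2\ell-1$. Since $\ell\ge2$, the vector $t$ is a score.

(b) We use a dimension count. Consider a semialgebraic family of parameters, each of which specifies $j$ independent vectors in $\mathbb R^c$. If the family has dimension less than $j(r-1)$, then almost no $Z$ annihilates all $j$ vectors for any parameter. Indeed, the set of such pairs (parameter, $Z$) has dimension less than $j(r-1)+(c-j)(r-1)=c(r-1)$, and so does its projection.

The count first shows that almost every $Z$ has the following property.

(∗) There are no $q\ge2$ disjoint sets of classes, of total size at most $(q-1)r$, whose codewords have convex hulls with a common point.

To see this, note that the convex weights form a family of dimension at most $(q-1)r-q<(q-1)(r-1)$. A common point means that $Z$ annihilates the $q-1$ independent differences of the weight vectors.

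Now let $t$ be hidden to degree $2\ell$ for some prior, and let $q$ be the number of its values on the support. Proposition 1 gives $q\ge\ell+1$.

If $q\le2\ell+1$, the indicator of each value is interpolated by a polynomial of degree at most $2\ell$. By (2), $E[z_K\mid t_K]=Ez_K$. The $q$ level sets then violate (∗), because $c\le\ell r\le(q-1)r$.

If $q>2\ell+1$, the $2\ell$ vectors $(\pi_kH_j(t_k))_k$, $1\le j\le2\ell$, are independent, and $Z$ annihilates them. For fixed $t$, the prior satisfies $2\ell+1$ independent affine equations, namely $\sum_k\pi_k=1$ and $EH_j(t_K)=0$. Such pairs $(\pi,t)$ therefore form a family of dimension at most $2c-2\ell-1<2\ell(r-1)$. The count excludes this case too. Together with (a), this proves $\max_\pi m=2\ell$.

To obtain a positive prior, take a Tverberg partition of the first $c_0=(\ell-1)r+1$ codewords. Define $\Phi:\mathbb R^{c_0}\to\mathbb R^{c_0-1}$ by

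$$\Phi(w)=\Big(\sum_{k\in I_a}w_kz_k-\sum_{k\in I_1}w_kz_k\Big)_{a=2}^{\ell}.$$

A kernel vector has the same sum on every part. By (∗), every nonzero nonnegative kernel vector is strictly positive, and the partition supplies one. A kernel of dimension two or more would also contain a nonzero vector on the boundary of the orthant. So the kernel is a line, and $\Phi$ is onto.

We can therefore add the remaining classes to $I_1$ with small positive weights, and restore the equations by a small change of $w$. After normalization, (6) gives a positive prior.

(c) Discarding absent classes, assume that $\pi$ is positive. Let $h=\lfloor c/r\rfloor+1$, and let $t$ be hidden to degree $h$ with $q\ge2$ values.

If $q\le h+1$, then $E[z_K\mid t_K]=Ez_K$ as above. Since $\pi$ is fixed, this is one of finitely many nontrivial linear conditions on $Z$.

If $q>h+1$, the equations $EH_j(t_K)=0$, $1\le j\le h$, have a Jacobian of rank $h$ in $t$. These scores form a family of dimension at most $c-h<h(r-1)$, and the count applies. □

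### Random Codes with Many Classes

Theorem 2 gives no bound on how close a score can come to being hidden. For random codes, we now bound this margin by an inverse polynomial in $c$.

Call a random code *$\rho$-smooth* if the entries of its first $r-1$ rows are independent and have densities at most $1/\rho$. This includes suitable small random perturbations of any code. The *uniform code* has these entries uniform on $[0,1/r]$, and is $1/r$-smooth.

**Theorem 3.** *Fix an integer $\ell\ge1$ and $\delta>0$, and suppose that $\ell(r-1)\ge(1+\delta)(c+2\ell)$. There is $C=C(\ell,\delta)$ such that, with probability at least $1-2^{-c}$, a $\rho$-smooth code satisfies*

$$\eta_{2\ell}(\pi,t)\ge\Big(\frac{\rho}{c\|t\|_\infty}\Big)^{C}\quad\text{for all priors }\pi\text{ and all their scores }t.$$

*Proof.* Fix $B\in\{1,2,4,\dots\}$. Choose an integer $\nu$ with $(1+\delta)(\nu-2\ell-5)\ge\nu+3$. Set

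$$\epsilon_0=(\rho/(cB))^{C_1},\qquad\epsilon_{i+1}=\epsilon_i^{\nu},$$

where $C_1$ is sufficiently large in terms of $\ell$. Suppose that a pair $(\pi,t)$ has $\|t\|_\infty\le B$ and $\eta_{2\ell}(\pi,t)\le\epsilon_{\ell+1}$. We show that the existence of such a pair is unlikely.

*Choice of scale.* Let $q_i$ be the largest size of a set of classes whose priors are at least $\epsilon_i$ and whose values $t_k$ are pairwise at least $\epsilon_i$ apart. The sequence $q_i$ is nondecreasing.

We claim that $q_0\ge\ell+1$. Otherwise, let $f(s)=\prod(s-t_k)^2$, with the product over a largest such set. It is the square of a monic polynomial, so $\gamma(f)\ge1$. By maximality, every class either has prior below $\epsilon_0$ or lies within $\epsilon_0$ of a root. Hence $Ef(t_K)\le(c+1)(2B)^{2\ell}\epsilon_0$. Expanding $f$ in Hermite polynomials gives $|Ef(t_K)-\gamma(f)|\le C_\ell B^{2\ell}\epsilon_0$. These three bounds are incompatible for large $C_1$.

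Consequently, for some $i\le\ell$, one of the following holds:

1. $q_i\ge2\ell+1$. In this case put $J=2\ell$.
2. $\ell+1\le q_i=q_{i+1}\le2\ell$. In this case put $J=\ell$.

Write $\epsilon=\epsilon_i$, and select a set of $q_i$ classes as in the definition.

*Rounding.* In case 2, first move every $t_k$ to the nearest selected value. Since $q_i=q_{i+1}$, this moves $t_k$ by less than $\epsilon^\nu$ whenever $\pi_k\ge\epsilon^\nu$. In both cases, then round $\pi$ and $t$ toward zero to multiples of $\epsilon^\nu$. Call the result $(\tilde\pi,\tilde t)$, and let $g_j=(\tilde\pi_kH_j(\tilde t_k))_k$.

These operations change each vector $(\pi_kH_j(t_k))_k$ by at most $C_\ell cB^{2\ell}\epsilon^\nu\le\epsilon^{\nu-1}$ in $\ell_1$ norm. Therefore

$$\|Zg_j\|_\infty\le2\epsilon^{\nu-1}\qquad(1\le j\le J).\tag{7}$$

A rounded coordinate has at most $\epsilon^{-(\nu+1)}$ possible values. There are at most $\epsilon^{-2c(\nu+1)}$ rounded pairs in case 1, and at most $(2\ell)^c\epsilon^{-(c+2\ell)(\nu+1)}$ in case 2. In either case their number is at most

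$$\epsilon^{-(J/\ell)(c+2\ell)(\nu+2)}.\tag{8}$$

*Probability for one rounded pair.* The pair has $J+1$ classes with weights at least $\epsilon/2$ and values at least $\epsilon/2$ apart. On these classes, $\det[H_j(\tilde t_k)]_{j=0}^{J}$ is a Vandermonde determinant. Expanding it along the column $j=0$ shows that $[g_1,\dots,g_J]$ has a $J\times J$ minor of absolute value at least

$$\frac{(\epsilon/2)^{J(J+3)/2}}{J+1}\ge\epsilon^{J(J+3)}.$$

Take one of the first $r-1$ rows of $Z$, and condition on its entries outside this minor. Its inner products with $g_1,\dots,g_J$ have joint density at most $\rho^{-J}\epsilon^{-J(J+3)}$. Since $4/\rho\le1/\epsilon$, the row satisfies (7) with probability at most $\epsilon^{J(\nu-2\ell-5)}$.

*Union bound.* The rows are independent, so (7) has probability at most $\epsilon^{J(r-1)(\nu-2\ell-5)}$. By the hypothesis and the choice of $\nu$, the product of this bound with (8) is at most $\epsilon^c\le\epsilon_0^c$. Summing over $i$, the two cases, and all $B$ gives at most $2^{-c}$.

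Outside this event, take $B\in[\|t\|_\infty,2\|t\|_\infty)$. Then $\eta_{2\ell}(\pi,t)>\epsilon_{\ell+1}$, which is a bound of the stated form. □

The lower bound in Theorem 2(a) chooses the prior after the code. For the uniform code, a large ratio $c/r$ forces a large order even when the classes are equiprobable.

**Theorem 4.** *For every $h\ge2$ there is $C_h$ with the following property. Let $\pi_k=1/c$ and $c\ge C_hr$. With probability at least $1-e^{-c/C_h}$, the uniform code has a score hidden to degree $h$ with $\|t\|_\infty\le C_h$.*

*Proof.* Let $v_k=(1,\,2rz_{1k}-1,\dots,2rz_{r-1,k}-1)$ and $H=(H_1,\dots,H_h)$, and define

$$\Gamma(t)=\frac1c\sum_kH(t_k)\otimes v_k.$$

Each $z_k$ is the same linear function of $v_k$, and $h\ge2$. Hence any zero of $\Gamma$ is a score hidden to degree $h$.

Draw $t^0_1,\dots,t^0_c$ independently from the $h$-node Gauss–Hermite rule, and independently of $Z$. The vectors $v_k$, $H(t_k^0)\otimes v_k$, and $H'(t_k^0)\otimes v_k$ have sub-Gaussian norms at most $C_h$. The second is centered. The third has second moment matrix at least $I/3$, so its inner product with any unit vector has mean absolute value at least $3\beta$, for some $\beta=\beta(h)>0$.

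Fix $\varepsilon\in(0,1)$. If $c\ge C(h,\varepsilon)r$, Hoeffding's inequality and a net on the sphere give the following bounds, with probability at least $1-e^{-c/C(h,\varepsilon)}$. For all unit $w\in\mathbb R^r$ and $\lambda\in\mathbb R^{hr}$,

$$\frac1c\sum_k|w^Tv_k|\le2,\qquad\frac1c\sum_k\big|\lambda^T(H'(t^0_k)\otimes v_k)\big|\ge2\beta,\qquad\|\Gamma(t^0)\|\le\frac{\beta\varepsilon}2 .$$

If $\|t-t^0\|_\infty\le\varepsilon$, the first bound shows that replacing $t^0$ by $t$ changes the second average by at most $C_h\varepsilon$. Choose $\varepsilon=\varepsilon(h)$ so that this average remains at least $\beta$.

Let $t$ minimize $\|\Gamma(t)\|+\frac\beta2\|t-t^0\|_\infty$. Comparison with $t^0$ gives $\|t-t^0\|_\infty\le\varepsilon$. Suppose that $\Gamma(t)\ne0$, and put $\lambda=\Gamma(t)/\|\Gamma(t)\|$. Move each $t_k$ at unit speed against the sign of $\lambda^T(H'(t_k)\otimes v_k)$. The first term decreases at rate at least $\beta$, while the second increases at rate at most $\beta/2$. This contradicts minimality, so $\Gamma(t)=0$. □

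### Two-stage Method Based on LS and Eigenvalue Decomposition

The matrix $T$ has about $rd^h$ entries, but its range can be found from far fewer samples. Algorithm 1 multiplies two independent estimates of $T$. This follows the rectangular unfolding of Zheng and Tomioka (2015) and the removal of diagonal terms by Damian, Lee, and Bruna (2025). The cancellation (3) makes the method insensitive to errors in the estimated covariance.

---

**Algorithm 1** LDA by LS of order $h$, from $12n$ samples

1. From $2n$ samples, compute $\hat S=\frac1{2n}\sum_{i=1}^n(x_{2i}-x_{2i-1})(x_{2i}-x_{2i-1})^T$. Multiply the remaining data points by $\hat S^{-1/2}$.
2. From the remaining samples, form $2n$ independent copies of $A=\operatorname{Re}(\xi b^T)$. Let $\hat T$ and $\hat T'$ be the averages of the two halves.
3. Let $V$ contain orthonormal eigenvectors for the $p$ largest eigenvalues of $Q=\frac12(\hat T\hat T'^T+\hat T'\hat T^T)$.
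4. **return** $W=\hat S^{-1/2}V$

---

For fixed $h$ and $n\ge d$, this takes $O(nd^{\max(2,h)}+rd^{h+1})$ arithmetic operations. The loss and the radius are affine invariant, so we work in the coordinates produced by step 1. Write $\delta_0=\|S_T-I\|$ in these coordinates.

**Lemma 3.** *Let the model have radius $R$, and let $n\ge d$. Then $E\min(\delta_0^2,1)\le CR^4d/n$. If $\delta_0\le1/2$, every $V\in\mathbb R^{d\times p}$ with orthonormal columns satisfies*

$$\Delta(V)\le4p\max_{\|u\|=1,\ V^Tu=0}u^TS_Bu+6p\,\delta_0^2 .$$

*Proof.* In the original coordinates, $S_T^{-1/2}(x_2-x_1)/\sqrt2$ is centered and isotropic, with sub-Gaussian norm at most $CR$. The sample covariance bound (Vershynin 2018, Theorem 4.6.1) gives $E\|S_T^{-1/2}\hat SS_T^{-1/2}-I\|^2\le CR^4d/n$. Taking reciprocals of the eigenvalues proves the first claim.

For the second, write $S_B=MM^T$. The loss is the sum of the squared distances of the columns of $S_T^{-1/2}M$ from $\operatorname{ran}(S_T^{1/2}V)$. Hence

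$$\Delta(V)\le\|S_T^{-1/2}(M-S_TVV^TM)\|_F^2\le4\|(I-VV^T)M\|_F^2+4\delta_0^2\|M\|_F^2 .$$

Now use $\operatorname{rank}(M)\le p$ and $\|M\|^2\le3/2$. □

**Lemma 4.** *Condition on step 1, and suppose that $\delta_0\le1/2$ and $n\ge d$. For every fixed matrix $F$ and $q\ge2$,*

$$\|\langle F,A\rangle\|_{L^q}\le C_hR^hq^{h/2}\|F\|_F.\tag{9}$$

*Let $N=\hat T-T$ and $\Lambda=R^{2h}\log^{h+2}(rn)$. Every fixed $U$ with $D$ rows and at most $\max(d,D)$ columns satisfies*

$$E\|NU\|^2\le C_h\Lambda\,\frac{\|U\|_F^2+d\|U\|^2}{n}.\tag{10}$$

*Proof.* Condition on the classes and on $y$, and write $\xi=\zeta+g$ as in Lemma 1. Then $\|\zeta\|\le5R$ and $Eg\bar g^T\preceq4I$. The variable $\langle F,\xi b^T\rangle$ is a sum of at most $2^{h+1}$ terms $\langle F',g^{\otimes j}\rangle$, with $j\le h$ and $\|F'\|_F\le(5R)^h\|F\|_F$.

In Wick's formula, only pairings of $g$ with $\bar g$ survive. Thus $E|\langle F',g^{\otimes j}\rangle|^2\le j!\,4^j\|F'\|_F^2$, and hypercontractivity gives (9).

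Apply (9) to individual entries. For unit vectors $u$ and $w$, this gives

$$E\|u^TAU\|^2\le C_hR^{2h}\|U\|_F^2,\qquad E\|AUw\|^2\le C_hR^{2h}d\|U\|^2 .$$

These bound the variance term of (1) for $X_i=(A_i-T)U/n$. For the other term, take $q=2+\log n$. By (9) and Minkowski's inequality,

$$E\max_i\|X_i\|^2\le n^{2/q}\big(E\|X_1\|_F^q\big)^{2/q}\le C_hR^{2h}q^h\,\frac{d\|U\|_F^2}{n^2}.$$

Since $d\le n$ and $\Lambda_0\le C_h\log(rn)$, inequality (10) follows. □

**Theorem 5.** *Let the model have radius $R$. Suppose that $\eta_h(\pi,t)\ge\eta$ for every score with $\|t\|_\infty\le B$, where $0<\eta\le1$ and $1\le B\le\infty$. For $n\ge d$, Algorithm 1 satisfies*

$$E\Delta(W)\le C_h\,pR^4\left[\frac1{B^2}+\Big(\frac{r^2\,d^{\max(1,h/2)}\log^{h+2}(rn)}{\eta^2\,n}\Big)^{1/h}\right].$$

*Proof.* By Lemma 3, the event $\delta_0>1/2$ and the term $6p\delta_0^2$ together contribute at most $CpR^4d/n$, which is within the bound. Condition on step 1 with $\delta_0\le1/2$.

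Let $N'=\hat T'-T$, and let the columns of $U$ be an orthonormal basis of $\operatorname{ran}(T^T)$. Put

$$\beta^2=\max\{\|NU\|^2,\ \|N'U\|^2,\ \|NN'^T\|\}.$$

By (10), the first two quantities have means at most $C_h\Lambda d/n$. Also by (10), $E\|N'\|^2\le C_h\Lambda(D+d)/n$. Applying (10) conditionally on $N'$ then gives $E\|NN'^T\|^2\le C_h\Lambda^2d(D+d)/n^2$. Therefore

$$E\beta^2\le C_h\Lambda\sqrt r\,d^{\max(1,h/2)}/n.\tag{11}$$

For every unit vector $u$,

$$\big|u^TQu-\|T^Tu\|^2\big|\le2\beta\|T^Tu\|+\beta^2 .$$

The null space of $T^T$ has codimension at most $p$, so the $(p+1)$-th eigenvalue of $Q$ is at most $\beta^2$. If $V^Tu=0$, it follows that $\|T^Tu\|^2-2\beta\|T^Tu\|\le2\beta^2$. Hence $\|T^Tu\|\le3\beta$.

For such a $u$, let $\tau^2=u^TS_Bu\le3/2$. If $\tau>2R/B$, the score $t_k=u^T(\mu_k-\mu)/\tau$ is bounded by $B$. Since $\|E[y(u^T\xi)^j]\|_1\le\sqrt r\,\|T^Tu\|$, Lemma 1 applied to $u/\tau$ gives $\eta\le C_h\tau^{-h}\sqrt r\,\beta$. In all cases,

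$$u^TS_Bu\le4R^2/B^2+C_h(r\beta^2/\eta^2)^{1/h}.$$

The theorem follows from Lemma 3, inequality (11), and Jensen's inequality. □

### Statistical and Computational Complexity Analysis

An SQ algorithm submits functions $f(x,y)\in[0,1]$ to the oracle $\mathrm{VSTAT}(n)$. If $v=Ef$, the oracle may return any value within $\max\{1/n,\sqrt{v(1-v)/n}\}$ of $v$ (Feldman et al. 2017). As is customary, we compare the parameter $n$ with the sample size of an ordinary algorithm.

**Theorem 6.** *Suppose that $(Z,\pi)$ has a score hidden to degree $h-1$ with $\|t\|_\infty\le B$. Let $d\ge\max(8p,400)$. There is $a=a(h,B)>0$ such that the following hold over models with $r_B=1$ and radius $B$, even if $Z$ and $\pi$ are known.*

*(a) Every estimator using $n\ge d$ samples has worst-case expected loss at least $a(d/n)^{1/h}$.*

*(b) Every algorithm making $q$ queries to $\mathrm{VSTAT}(n)$ has worst-case expected loss at least*

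$$a\min\big\{1,\ (d/\log 2q)^{1/2}\,n^{-1/h}\big\}.$$

*Proof.* Use the models $P_u$ with $u$ uniform on the sphere. Under $P_u$, the loss is $\tau^2(1-\|\Pi_Wu\|^2)$, where $\Pi_W$ projects onto $\operatorname{ran}(W)$. Say that $W$ *succeeds* if $\|\Pi_Wu\|^2\ge1/2$. For fixed $W$, the median of $\|\Pi_Wu\|$ is at most $1/2$. By Lévy's inequality, a fixed $W$ succeeds with probability at most $e^{-d/100}$.

(a) By (5), the mutual information between $u$ and the sample is at most $n\chi^2(P_u\|P_0)\le4ne^{B^2/2}\tau^{2h}$. Take $\tau^2$ to be a small multiple of $(d/n)^{1/h}$, so that this is at most $d/400$. Fano's inequality bounds the probability of success by $(d/400+\log2)/(d/100)\le1/2$. The expected loss is therefore at least $\tau^2/4$.

(b) We use a moment argument as in Brennan et al. (2021). For a query $f$, let $v_0$ and $s^2$ be its mean and variance under $P_0$, and let $v_u=E_uf$. For an integer $j\ge1$, Cauchy–Schwarz in $L^2(P_0^{\otimes2j})$ gives

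$$E(v_u-v_0)^{2j}\le s^{2j}\Big(E_{u,u'}\big(E_0[(L_u-1)(L_{u'}-1)]\big)^{2j}\Big)^{1/2}\le\Big(4e^{B^2/2}s^2\tau^{2h}(2jh/d)^{h/2}\Big)^j.$$

Here $u'$ is an independent copy of $u$, and we used (5) and $E(u^Tu')^{2jh}\le(2jh/d)^{jh}$.

Take $j=\lceil\log_24q\rceil$, and let $\tau^2$ be a small multiple of $\min\{1,(d/j)^{1/2}n^{-1/h}\}$. By Markov's inequality, $(v_u-v_0)^2\le s^2/(2n)$ except with probability $1/(4q)$. Since $s^2\le v_u(1-v_u)+|v_u-v_0|$, this inequality makes $v_0$ a valid answer under $P_u$.

Run the algorithm with the answers $v_0$. Its queries and its output are then independent of $u$. All these answers are valid under $P_u$ with probability at least $3/4$, and the output succeeds with probability at most $1/4$. The expected loss is again at least $\tau^2/4$. □

**Theorem 7.** *Fix $Z$ and $\pi$, and let $m=m(Z,\pi)$. For $n\ge d\ge\max(8p,400)$, the minimax expected loss over all means and covariances with $r_B\le p$ is $\Theta((d/n)^{1/m})$. Algorithm 1 with $h=m$ attains expected loss $\varepsilon\in(0,1)$ from $\tilde O(d^{\max(1,m/2)}\varepsilon^{-m})$ samples. The constants depend only on $Z$ and $\pi$.*

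*Proof.* On the support of $\pi$, the scores form a compact set. Hence $\eta_m(\pi,t)$ has a positive minimum. The radius is bounded in terms of $\pi$, so Theorem 5 with $B=\infty$ gives the claim about Algorithm 1. Theorem 6(a) gives the minimax lower bound.

For the minimax upper bound, we use medians of means on a net, without regard to running time. We may assume that $n/d$ exceeds a large constant. Perform step 1 on half of the data. By Lemma 3, it suffices to treat the case $\delta_0\le1/2$. From the other half, form $2d+1$ equal blocks of copies of $(\xi,y)$.

Let $f_{ij}(u)=E[y_i(u^T\xi)^j]$ for $i\le r$ and $1\le j\le m$. Take a $1/(2m)$-net of the unit sphere with at most $(1+4m)^d$ points. At each point of the net, estimate $f_{ij}$ by the median of the real parts of the block means. Let $e$ be the largest error.

By (9) and Chebyshev's inequality, a block mean errs by more than $w\sqrt{d/n}$ with probability at most $C/w^2$. A median errs only if more than half of the blocks do. A union bound gives $\Pr(e>w\sqrt{d/n})\le(C'/w)^{2d+1}$, so $Ee^2=O(d/n)$.

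Choose $V\in\mathbb R^{d\times p}$ with orthonormal columns, and homogeneous polynomials $\hat f_{ij}$ of degree $j$ in $V^Tu$, to minimize the largest deviation from the medians. By Lemma 1, the true polynomials have this form. Hence $|\hat f_{ij}-f_{ij}|\le2e$ on the net.

The supremum of a homogeneous polynomial on the sphere equals the norm of its symmetric multilinear form (Banach 1938). It is therefore at most twice the maximum on this net. Thus $|f_{ij}(u)|\le4e$ for every unit $u$ with $V^Tu=0$. Lemma 1 gives $u^TS_Bu=O(e^{2/m})$ for these $u$, and Lemma 3 completes the proof. □

Table 2 combines Theorems 2, 6, and 7. Up to logarithmic factors, its last column is optimal for all estimators in the first row, and for SQ algorithms with polynomially many queries in the other rows.

Table 2: Fixed $c$ and $r\ge2$, almost every code, and its worst prior. Logarithmic factors are omitted in the last column.

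| Label values | Order | Minimax loss | Samples for Algorithm 1 |
|---|---|---|---|
| $r\ge c$ | $1$ | $d/n$ | $d/\varepsilon$ |
| $c/2\le r<c$ | $4$ | $(d/n)^{1/4}$ | $d^2/\varepsilon^4$ |
| $c/\ell\le r<c/(\ell-1)$ | $2\ell$ | $(d/n)^{1/(2\ell)}$ | $d^\ell/\varepsilon^{2\ell}$ |

The exponent of $d$ is the same when the number of classes grows.

**Corollary 1.** *Fix $\ell\ge2$ and $\delta>0$, and let $r\le c$.*

*(a) Suppose that $\ell(r-1)\ge(1+\delta)(c+2\ell)$. With probability at least $1-2^{-c}$, a $\rho$-smooth code has the following property. For all priors and all models of radius $R$, Algorithm 1 with $h=2\ell$ attains expected loss $\varepsilon\in(0,1)$ with*

$$n=\Big(\frac{cR}{\rho\varepsilon}\Big)^{C(\ell,\delta)}d^\ell\log^{2\ell+2}d .$$

*(b) Suppose that $c>(\ell-1)r$ and $d\ge\max(8p,400)$. There is $a_\ell>0$ with the following property. For every code, an algorithm that makes $q$ queries to $\mathrm{VSTAT}(n)$ and has expected loss at most $a_\ell$ for all priors and all models of radius $C_\ell$ needs $n\ge(d/\log2q)^\ell$.*

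*(c) If also $c\ge C_\ell r$, then with probability at least $1-e^{-c/C_\ell}$, the uniform code satisfies (b) with the prior restricted to be uniform.*

*Proof.* For (a), apply Theorem 5 with $B^2=2C_hpR^4/\varepsilon$ and the margin from Theorem 3. For (b), apply Theorem 6(b) with $h=2\ell$ to the score (6), whose size depends only on $\ell$. For (c), use the score from Theorem 4 instead. □

For equiprobable classes we have $R\le\sqrt c$, and the uniform code has $\rho=1/r$. In this setting Corollary 1 gives a dichotomy, with probability tending to one as $c\to\infty$. If $c/r$ is bounded, the LDA subspace can be learned for all means and covariances in time polynomial in $c$, $d$, and $1/\varepsilon$. Along any sequence with $c/r\to\infty$, no SQ algorithm does so with polynomial $q$ and $n$.

## Examples

The following exact examples explain the quantifiers in Theorem 2.

**Superclass labels.** Suppose that a label value has positive probability and is produced only by a set $I$ of classes. Applying (2) to $\prod_{k\in I}(s-t_k)^2$ shows that $m\le2|I|$. Hence a partition into $r$ superclasses of size at most $\lceil c/r\rceil$ attains the optimum in Theorem 2(a). A one-versus-rest label has order at most two as long as the distinguished class is present. This is why Theorem 2(a) must allow zero priors.

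**Exceptional codes.** Let $\pi$ and $t$ be the weights and nodes of the $c$-node Gauss–Hermite rule. Take a code whose row space is spanned by $\mathbf 1$ and the vectors $(H_j(t_k))_k$ with $c-r<j<c$. It has rank $r$, but by orthogonality $t$ is hidden to degree $c-r$. For $r=c/2$, its order exceeds $c/2$, whereas almost every code of the same rank has order at most four. Thus the rank alone does not determine the order.

**A model fixed before the code.** Fix the prior, the means, and the covariance, and let $r=h=2$. With $\tilde\mu_k=\mu_k-\mu$, the matrix $T$ contains the block

$$\sum_k\pi_kz_{1k}\,[\,\tilde\mu_k,\ \tilde\mu_k\tilde\mu_k^T-S_B\,].$$

This block has rank $r_B$ when the first row of $Z$ is the indicator of one class with positive prior. It therefore has rank $r_B$ for almost every first row. So a single random binary label suffices at order two for any one model. The ratio $c/r$ is the price of a guarantee for all data, which is the form of equivalence that Lee and Kim characterized.

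## Conclusion

For Gaussian classes with a common covariance, the rank condition for the equivalence of LDA and LS is the first level of a hierarchy. The order of a code and a prior determines which LS problem always returns the LDA subspace. It also determines the minimax loss, and the sample exponent of a polynomial-time algorithm that no SQ algorithm improves. For almost every code with $2\le r<c$, the worst order is $2\lceil c/r\rceil$. For random codes, a constant fraction of the label values suffices for polynomial time as $c$ grows.

The results concern the discriminant subspace and do not address recovery of the individual classes. The computational lower bounds hold in the SQ model, and the hard instances have collinear, possibly coincident, class means.
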